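# A Short Proof that Larger Belief Nets Reduce Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

A probabilistic query can be answered by fitting a belief net to a sample. The main theorem of Greiner, Schuurmans and O'Brien says that adding variables to a legal structure cannot increase the variance of that answer. We show that the statement is false as printed, even asymptotically. We then give a two-step proof of the corrected theorem: if the smaller net remains accurate when the tables of the larger one are perturbed, the inequality holds up to $O(1/m^2)$ for samples of size $m$, and this order is sharp. The proof covers arbitrary structures, conditional queries and tables with zero entries. It uses no information matrix, efficiency theorem or formula for the derivative of a query. We also show that the printed hypotheses imply the printed inequality for almost every distribution, once the sample is large enough.

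## 1 Introduction

An engineer who wants the failure rate of a machine can count the failures in her records. If she knows that two of its parts behave independently, she can instead estimate how each part behaves, and how often the machine fails in each combination, and then assemble the answer. The second method estimates more parameters, but it also uses more knowledge. Which answer varies less?

Greiner, Schuurmans and O'Brien [GSO02, Theorem 5] favour the larger model:

**The Claim:** *If $G$ and $G^+$ are legal structures for a query, and $G^+$ extends $G$ by further variables and their arcs, then the estimate from $G^+$ has variance at most that of the estimate from $G$.*

The Claim cannot be proved in this generality, because it is false. This paper provides

- two counterexamples, which show what must be changed,
- a short proof of the corrected statement (Theorem 6), and
- a proof of the unchanged inequality for almost every distribution and all large samples (Theorem 7).

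§2 fixes the notation. §3 gives the counterexamples. §4 contains the main proof, and §5 compares it with earlier arguments. The Appendix holds a routine Taylor estimate and the longer proof of Theorem 7, on which the main proof does not depend.

## 2 Foundations

All variables take finitely many values. Fix a distribution $P$ and a query $q=P(C=c\mid \mathbf E=\mathbf e)$ with $P(\mathbf e)>0$. Fix also a directed acyclic graph $G^+$ and a subgraph $G$ that contains the variables of the query.

Each node $D$, with parents $\mathbf F$, has a table with one *row* $(\theta_{d|\mathbf f})_d$ for each parent configuration $\mathbf f$. A graph is an *I-map* of a distribution if the marginal on its nodes is a product of such tables. Equivalently, every d-separation in the graph is a conditional independence of the distribution [Pea88].

**Legal Structures:** [GSO02] calls a structure *legal* if every parent configuration occurs in the sample, no relevant evidence has been cut off, and the structure is an I-map of $P$. These conditions concern the portion of the structure relevant to the query, so we take $G$ and $G^+$ to be those portions. We use only two consequences of legality, and assume them throughout:

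- both graphs are I-maps of $P$;
- $P(\mathbf f)>0$ for every row of either graph.

Individual table entries may be zero. Let $\Omega$ be the set of assignments to the nodes of $G^+$ that have positive probability.

**The Estimators:** Given a distribution $R$, fill the tables of $G$ with the values $R(d\mid\mathbf f)$, and let $B_G(R)$ be the response of the resulting net to the query. Define $B_+(R)$ likewise from $G^+$, and put
$$\Delta=B_G-B_+ .$$
The two estimates are $B_G(\hat P)$ and $B_+(\hat P)$, where $\hat P$ is the empirical distribution of $m$ independent complete tuples. Whenever $B_+(R)$ is defined,
$$G^+\text{ is an I-map of }R\quad\Longrightarrow\quad B_+(R)=R(c\mid\mathbf e), \tag{1}$$
and similarly for $G$.

Let $L$ be the event that both estimates are defined, and let $V_G(m)$ and $V_+(m)$ be their variances given $L$. The event $L$ occurs whenever the sample contains every tuple of $\Omega$, so it fails with probability exponentially small in $m$. The estimates lie in $[0,1]$. Hence other conventions, such as returning a default probability for $0/0$, change the variances only by exponentially small amounts.

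**Linearization:** Let $T$ be $B_G$, $B_+$ or $\Delta$. It is a rational function whose denominators do not vanish at $P$. So there is a unique function $\psi$ on $\Omega$, the centred gradient or *influence function* of $T$, such that
$$T(R)=T(P)+\mathrm E_R[\psi]+O(\|R-P\|^2),\qquad \mathrm E_P[\psi]=0, \tag{2}$$
for distributions $R$ on $\Omega$ near $P$. We write $\psi_G$, $\psi_+$ and $\psi_\Delta$ for the three cases, so that $\psi_G=\psi_++\psi_\Delta$. Implied constants may depend on $P$, the graphs and the query.

**Observation 1** $\ \mathrm{Var}[\,T(\hat P)\mid L\,]=\mathrm E_P[\psi^2]/m+O(1/m^2)$.

This is the usual delta method [BFH95]. The Appendix includes a proof.

**Our Goal:** The Claim asserts that $V_+(m)\le V_G(m)$. Its asymptotic reading is $\mathrm E_P[\psi_+^2]\le \mathrm E_P[\psi_G^2]$. We want to know when these inequalities hold.

## 3 Dealing with the Claim as Printed

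Two different things can go wrong. Both examples use the query $P(Z=1)$, and bars denote sample means. The first uses the two structures of [GSO02, Figure 4].

**Observation 2** *Let $X,Y$ be independent fair bits, and let $P(Z=1\mid x,y)=(1+x+y)/4$. Let $G$ be $X\to Z$ and let $G^+$ be $X\to Z\leftarrow Y$. Then $V_+(m)>V_G(m)$ for every $m\ge5$, and*
$$V_+(m)-V_G(m)\ \ge\ \big(\tfrac7{32}-o(1)\big)/m^2 .$$

**Proof:** Here $L$ says that all four pairs $(x,y)$ occur, and both structures are then legal. Put
$$a_{xy}=\hat P(x,y),\qquad w_{xy}=\hat P(x)\hat P(y),\qquad z_{xy}=\hat P(Z=1\mid x,y).$$
The estimates are $B_G(\hat P)=\bar Z=\sum a_{xy}z_{xy}$ and $B_+(\hat P)=\sum w_{xy}z_{xy}$.

Condition on the $X$ and $Y$ columns of the sample. The $z_{xy}$ are then independent, with means $\mu_{xy}=(1+x+y)/4$ and variances $v_{xy}/(ma_{xy})$, where $v_{xy}=\mu_{xy}(1-\mu_{xy})$. As $\mu$ is additive and $a,w$ have the same marginals, the two estimates have the same conditional mean. The law of total variance gives
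$$V_+(m)-V_G(m)=\frac1m\sum_{x,y}v_{xy}\,\mathrm E\!\left[\frac{w_{xy}^2}{a_{xy}}-a_{xy}\,\middle|\,L\right].$$
Flipping $X$ or $Y$ shows that the four expectations are equal, so we may replace each $v_{xy}$ by their average, $7/32$. Since $\sum w_{xy}=\sum a_{xy}=1$,
$$V_+(m)-V_G(m)=\frac7{32m}\,\mathrm E\!\left[\sum_{x,y}\frac{(w_{xy}-a_{xy})^2}{a_{xy}}\,\middle|\,L\right].$$
This is positive for $m\ge5$, because the counts $(m-3,1,1,1)$ give $w\ne a$.

Finally, every $|w_{xy}-a_{xy}|$ equals $|\kappa|$, where $\kappa=\frac1m\sum_i(X_i-\bar X)Y_i$. The lower bound follows from $\sum 1/a_{xy}\ge16$ and the unconditional value $\mathrm E[\kappa^2]=(m-1)/(16m^2)$. ∎

This locates an error in the original proof. That proof identifies the fitted response with the conditional expectation of the empirical frequency given the fitted tables. Here the identity would imply $V_+(m)\le V_G(m)$.

The second example refutes the asymptotic reading as well.

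**Observation 3** *Let $X,Y$ be independent fair bits, $Z=X\oplus Y$ and $W=(X,Y)$. Let $G$ be $X\to Z\leftarrow Y$, and let $G^+$ add the node $W$ and the arcs $W\to X$ and $W\to Y$. Then, up to exponentially small terms,*
$$V_+(m)=\frac1{4m},\qquad V_G(m)=\frac1{4m^2}.$$

**Proof:** Both graphs are I-maps, and both are legal once all four values of $W$ occur. Then $B_+(\hat P)=\bar Z$, while $B_G(\hat P)=\frac12-2(\bar X-\frac12)(\bar Y-\frac12)$. Each sample mean has expectation $1/2$ and variance $1/(4m)$, and $\bar X,\bar Y$ are independent. ∎

The smaller net wins because it exploits the independence of $X$ and $Y$, which holds in $P$ but is not guaranteed by $G^+$.

## 4 Dealing with Stable Structures

### 4.1 Stable Substructures

Observation 3 shows that we must exclude substructures that are right only by coincidence.

**Definition 4** *$G$ is* stable *in $G^+$ if $B_G(R)=R(c\mid\mathbf e)$ for every distribution $R$ on $\Omega$ that is sufficiently near $P$ and has $G^+$ as an I-map.*

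Stability is automatic when the correctness of $G$ can be read off the graphs. This includes the poly-tree case singled out in [GSO02].

**Observation 5** *$G$ is stable in each of the following cases.*

*(a) $G$ is an I-map of every distribution that has $G^+$ as an I-map.*

*(b) $G^+$ is a poly-tree and $G$ is connected.*

*(c) $P$ is faithful to $G^+$ or to a structure containing $G^+$; that is, every conditional independence of $P$ is a d-separation in that structure.*

**Proof:** Case (a) is (1), applied to $G$. The other cases reduce to (a).

In (b), each component left after deleting the nodes of $G$ is attached to $G$ by at most one arc. Summing out that component either contributes a factor $1$ or averages one table over a deleted parent. What remains is a product of tables for $G$.

In (c), the d-separations of $G$ are independencies of $P$, and hence d-separations of the containing structure. They therefore hold in its subgraph $G^+$. ∎

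### 4.2 Comparing the Variances

**Theorem 6** *If $G$ is stable in $G^+$, then*
$$\mathrm E_P[\psi_G^2]=\mathrm E_P[\psi_+^2]+\mathrm E_P[\psi_\Delta^2].$$
*Thus $G^+$ has asymptotic variance at most that of $G$, and*
$$V_+(m)\le V_G(m)+O(1/m^2).$$
*If $\psi_\Delta\neq0$, then $V_+(m)<V_G(m)$ for all large $m$.*

**Proof:** To each table entry $\theta_{d|\mathbf f}=P(d\mid\mathbf f)$ of $G^+$, attach the mean-zero *residual*
$$r=\mathbf 1\{\mathbf F=\mathbf f\}\,\big(\mathbf 1\{D=d\}-\theta_{d|\mathbf f}\big).$$

*Step 1: $\psi_+$ is a linear combination of residuals.* This is the chain rule, since $B_+(R)$ is a smooth function of the entries $R(d\mid\mathbf f)$, and
$$R(d\mid\mathbf f)-\theta_{d|\mathbf f}=\frac{\mathrm E_R[r]}{R(\mathbf f)}=\frac{\mathrm E_R[r]}{P(\mathbf f)}+O(\|R-P\|^2).$$

*Step 2: $\psi_\Delta$ is orthogonal to every residual.* For small $t$, let $R_t=(1+tr)P$. The factor $1+tr$ only reweights one row of one table, and that row still sums to $1$. So $R_t$ is a distribution on $\Omega$ with I-map $G^+$. By (1) and stability, both nets return $R_t(c\mid\mathbf e)$. Hence (2) gives
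$$0=\Delta(R_t)=t\,\mathrm E_P[\psi_\Delta r]+O(t^2),$$
so $\mathrm E_P[\psi_\Delta r]=0$.

Together the steps give $\mathrm E_P[\psi_\Delta\psi_+]=0$. Squaring $\psi_G=\psi_++\psi_\Delta$ and taking expectations proves the identity. Observation 1 gives the other statements. ∎

Both the stability hypothesis and the error term can be removed outside a set of measure zero.

**Theorem 7** *Fix $G\subset G^+$ and the query. For Lebesgue-almost every choice of tables for $G^+$, the resulting distribution $P$ has the following property: if $G$ is an I-map of $P$, then*
$$V_+(m)\le V_G(m)\quad\text{for all sufficiently large }m.$$

The proof, in the Appendix, shows that almost everywhere either Theorem 6 gives strict inequality or the two estimates are identical.

Three comments on these results follow.

(1) The qualifications cannot be dropped. In Theorem 6, Observation 3 shows that stability cannot be omitted. Observation 2, where $G$ is stable, shows that the error term cannot be $o(1/m^2)$. Either example shows that Theorem 7 fails for some $P$. Its threshold for $m$ must also depend on $P$: for each fixed $m\ge5$, the strict inequality of Observation 2 persists, by continuity, on an open set of tables.

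(2) The proof of Theorem 6 uses only that $B_G$ is bounded, smooth near $P$ and stable. It therefore also compares $G^+$ with the raw empirical frequency $\hat P(c\mid\mathbf e)$.

(3) The comparison did not require computing either variance, but Step 1 also yields the formula of [GSO02, Theorem 6]. If $\gamma_{d|\mathbf f}$ is the derivative of the response with respect to $\theta_{d|\mathbf f}$, then $\psi_+=\sum\gamma_{d|\mathbf f}\,r_{d|\mathbf f}/P(\mathbf f)$. Residuals from different rows of one table have disjoint supports. Residuals from different tables are orthogonal, since the one later in a topological order has mean zero given the earlier nodes. So
$$\mathrm E_P[\psi_+^2]=\sum_{D,\mathbf f}\frac1{P(\mathbf f)}\Big[\sum_d\theta_{d|\mathbf f}\gamma_{d|\mathbf f}^2-\Big(\sum_d\theta_{d|\mathbf f}\gamma_{d|\mathbf f}\Big)^2\Big].$$
The quotient rule gives $\theta_{d|\mathbf f}\gamma_{d|\mathbf f}=P(d,\mathbf f,c\mid\mathbf e)-P(c\mid\mathbf e)P(d,\mathbf f\mid\mathbf e)$, as in [GGS97, Dar00]. Substituting this, dividing by $m$ and inserting sample estimates recovers their expression.

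## 5 Related Results

The idea behind Theorem 6 is classical: an efficient estimate is asymptotically uncorrelated with its difference from a regular competitor. It goes back to Fisher [Fis25] and is the basis of Hausman's test [Hau78]. Rao [Rao61] studies efficiency as asymptotic linearity in the score, which is the property in Step 1. Altham [Alt84] shows that fitting a correct, more restrictive model improves asymptotic precision. Our residuals are score functions, and paths of the form $(1+tr)P$ are a standard device [vdV98, Chapter 25].

We know of no earlier correct proof written for the Claim, but its corrected asymptotic form follows from this general theory. One route chooses free parameters, checks regularity, identifies the covariance of the maximum likelihood estimate with the inverse information matrix, and applies an information bound to the competitor. Another identifies the tangent space of the net and projects onto it. Rotnitzky and Smucler [RS20] and Guo, Perković and Rotnitzky [GPR23] develop that approach for causal queries, and the latter characterize the variables that can be dropped without asymptotic loss.

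Our simplification is to verify the one orthogonality relation needed directly from the tables. This removes the likelihood theory, the matrix inversion and the identification of the tangent space. Zero entries, which put the usual parameterization on its boundary, need no separate treatment.

The closest precedent for Observation 2 is due to Kuipers and Moffa [KM22]. They compute exact variances of two causal-effect estimators on a binary v-structure, and find that the asymptotic ranking can reverse in finite samples. Observation 3 is an instance of superefficiency, which Le Cam showed to be confined to null sets; see [Bah64]. That result concerns limiting variances. Theorem 7 concerns the variances themselves, so it must also handle ties in the limit. Finite-sample variance reductions are known for related Monte Carlo estimators that exploit independence [GD08, KCJ22].

## 6 Conclusion

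### 6.1 Future work

Theorem 7 gives no explicit threshold for the sample size. A bound in terms of $\mathrm E_P[\psi_\Delta^2]$ and the probabilities of the rows and the evidence would help in choosing a structure. It would also be useful to characterize the graphs and queries for which the inequality holds at every sample size.

### 6.2 Contributions

A larger legal structure can have larger variance, even in the limit. For stable substructures, however, the asymptotic comparison follows from two facts: the first-order error of the larger net is a combination of its residuals, and the first-order difference between the two estimates is orthogonal to each residual. This proves the corrected theorem with an error term of optimal order. With one further argument, it gives the original inequality for almost every distribution and all large samples.

## A Proofs

**Proof of Observation 1:** Set $T(\hat P)=0$ outside $L$ and drop the conditioning. This changes the variance by an exponentially small amount. The vector $\xi=\hat P-P$ is an average of $m$ independent, bounded, centred vectors. Its second moments are therefore $O(1/m)$, and its third and fourth moments are $O(1/m^2)$. By Taylor's theorem,
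$$T(\hat P)-T(P)=\ell(\xi)+k(\xi)+O(\|\xi\|^3),$$
where $\ell(\xi)=\mathrm E_{\hat P}[\psi]$ is linear and $k$ is a quadratic form. As $T$ is bounded, this estimate extends from small $\xi$ to all samples. The right side has mean $O(1/m)$. Its square is $\ell^2+2\ell k+O(\|\xi\|^4)$, which has mean $\mathrm E_P[\psi^2]/m+O(1/m^2)$. ∎

**Proof of Theorem 7:** We repeatedly use the fact that a rational function is either identically zero or nonzero almost everywhere. Discard the null set of tables with a zero entry. Let $\mathcal M$ be the set of strictly positive distributions with I-map $G^+$, parameterized by their tables.

If $G$ is an I-map of $P\in\mathcal M$, then $\Delta(P)=0$. Unless $\Delta$ vanishes throughout $\mathcal M$, such $P$ form a null set and we are done. So assume that $\Delta=0$ on $\mathcal M$. Then $G$ is stable at every point of $\mathcal M$.

If $\Delta(R)=0$ for *all* positive distributions $R$, then by continuity the two estimates agree on $L$, and their variances are equal. Assume otherwise. It now suffices to find one point of $\mathcal M$ at which $\psi_\Delta\ne0$. The rational function $P\mapsto\mathrm E_P[\psi_\Delta^2]$ is then positive almost everywhere on $\mathcal M$, and Theorem 6 applies.

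*Choosing a row.* For positive $R$, let $R^+\in\mathcal M$ be the distribution with the same $G^+$-tables as $R$. Let $\Theta(R)$ denote the $G$-tables of $R$, and write $B_G(R)=g(\Theta(R))$. Since $B_+(R)=B_+(R^+)=B_G(R^+)$,
$$\Delta(R)=g(\Theta(R))-g(\Theta(R^+)).$$
Take $R$ with $\Delta(R)\neq0$, and differentiate $g$ along the segment between these two sets of tables. Some row $(D,\mathbf f)$ makes a nonzero contribution at some point. The two sets of tables differ in that row, and the differences sum to zero. So there are values $d_1,d_2$ for which
$$h=\frac{\partial g}{\partial\theta_{d_1|\mathbf f}}-\frac{\partial g}{\partial\theta_{d_2|\mathbf f}}$$
is not identically zero on positive tables.

Let $\mathbf U$ be the parents that $D$ has in $G^+$ but not in $G$. The distributions $R$ and $R^+$ agree on $D$ given each $(\mathbf f,\mathbf u)$, but disagree on $D$ given $\mathbf f$. Hence $\mathbf U$ is nonempty, and for some $\mathbf u_0$,
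$$R(\mathbf u_0\mid\mathbf f)\ne R^+(\mathbf u_0\mid\mathbf f). \tag{3}$$

Every positive choice of $G$-tables has the form $\Theta(R^+)$ for some $R$: take that $G$-net and add the other variables as independent uniform ones. So the rational function $R\mapsto h(\Theta(R^+))$ is not identically zero. As (3) is also the nonvanishing of a rational function, we can choose $R$ to satisfy both (3) and $h(\Theta^*)\ne0$, where $\Theta^*=\Theta(R^+)$.

*Perturbing the row.* Order the nodes of $G^+$ topologically. For $t\in[0,1]$ and small $\epsilon$, define a positive distribution $Q_{t,\epsilon}$ as follows.

- Draw the nodes before $D$ from their marginal under $(1-t)R^++tR$.
- Draw the remaining nodes in order, using $\Theta^*$ for nodes of $G$ and uniform distributions for the others.
- Make one exception: when $\mathbf F=\mathbf f$ and $\mathbf U=\mathbf u$, move probability $\epsilon\,[\mathbf 1\{\mathbf u=\mathbf u_0\}-R^+(\mathbf u_0\mid\mathbf f)]$ from $D=d_2$ to $D=d_1$.

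Then $Q_{0,\epsilon}\in\mathcal M$. Also $\Theta(Q_{0,\epsilon})=\Theta^*$, because the amount moved averages to zero under $R^+(\cdot\mid\mathbf f)$.

The $G^+$-tables of $Q_{t,\epsilon}$ do not depend on $t$. For nodes before $D$, this holds because a mixture of two distributions with a common conditional has that same conditional. For the other nodes it holds by construction. So $B_+(Q_{t,\epsilon})$ does not depend on $t$.

The tables $\Theta(Q_{t,\epsilon})$ and $\Theta(Q_{t,0})$ differ only by a transfer of $\epsilon\,b(t)$ from $\theta_{d_2|\mathbf f}$ to $\theta_{d_1|\mathbf f}$, where
$$b(t)=\frac{tR(\mathbf f)\,\big[R(\mathbf u_0\mid\mathbf f)-R^+(\mathbf u_0\mid\mathbf f)\big]}{(1-t)R^+(\mathbf f)+tR(\mathbf f)} .$$
Here $b(0)=0$, and $b'(0)\neq0$ by (3). For small $\epsilon\ne0$, the chain rule gives
$$\frac{d}{dt}\Big[\Delta(Q_{t,\epsilon})-\Delta(Q_{t,0})\Big]_{t=0}=\epsilon\,b'(0)\,h(\Theta^*)\ne0 .$$
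Thus $\psi_\Delta\neq0$ at one of the two points $Q_{0,\epsilon},Q_{0,0}$ of $\mathcal M$, as required. ∎
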